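# Warmup at the Oracle's Cost: Adaptive Experimental Design for Logistic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal design for a logistic model depends on the parameter it is meant to estimate. Bandit algorithms break this circle with a warmup whose length is proportional to a constant $\kappa$ that can be exponential in the norm of the parameter. An oracle that knows the parameter $\theta$ needs only about $g^*(\theta)$ samples, where $g^*(\theta)$ is the value of the locally G-optimal design. Mason, Jun and Jain (2022) compared an adaptive warmup with this oracle in one dimension and left higher dimensions open. We show that for every finite arm set and every convex parameter set, warmup is possible with $\tilde O(\bar g)$ samples, where $\bar g$ is the oracle's own worst-case cost. The overhead is logarithmic in the dimension and doubly logarithmic in $\kappa$, and a lower bound matches up to logarithmic factors. The upper bound extends to the probit and complementary log-log links. On symmetric polytopes we match the oracle at every parameter, with no norm bound. Finally, we show that the gap to the oracle can be exponential without convexity, and polynomial if only one coordinate is to be estimated.

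## 1 Introduction

In a logistic bandit, pulling an arm $x\in\mathcal X\subset\mathbb R^d$ produces a Bernoulli reward with mean $\mu(x^\top\theta_*)$, where $\mu(z)=1/(1+e^{-z})$. An arm whose logit $x^\top\theta_*$ is far from zero gives almost constant rewards and carries almost no information. A learner must therefore know $\theta_*$ roughly before it can choose good measurements. This difficulty has accompanied locally optimal design since Chernoff (1953).

The usual remedy is a *warmup* that estimates every logit to constant accuracy while allowing for the worst variance at every arm. It takes about $\kappa d^2$ samples, where $\kappa\approx e^S$ and $S$ bounds the logits (Jun et al. 2021; Faury et al. 2022). The oracle's cost $g^*(\theta_*)$ can be exponentially smaller.

Mason, Jun and Jain (2022) proposed an adaptive warmup, WAR, which probes arms and accepts or rejects them. They proved an approximation guarantee for $d=1$ and found WAR close to the oracle in experiments with $d=3$. They speculated that about $S^2d^2$ samples should suffice on favorable arm sets, and left the multidimensional sample complexity open.

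General theories of interactive learning do not settle the question. They turn a procedure that checks a guess into a learning algorithm at the price of the entropy of the model class, here $d\log S$ (Hegedüs 1995; Foster, Golowich and Han 2023). Since $g^*$ may itself be of order $d$, this can square the cost.

Our contributions are as follows.

**Warmup at the oracle's cost** (Section 2). For $K$ arms and any compact convex set $\Theta$, let $\bar g=\max_{\theta\in\Theta}g^*(\theta)$. We complete the warmup with confidence $1-\delta$ using
$$O\big(\bar g\,\log^2(\bar g)\,\log(K\log(\bar g)/\delta)\big)$$
pulls in expectation. Up to logarithms, the best adaptive design is as good in the worst case as a design chosen after $\theta_*$ is revealed.

**Halving the dimension** (Section 3). Our algorithm maintains an affine subspace that passes close to $\theta_*$. When this subspace has dimension $k$, a search inside it needs about $k$ cuts, and each cut costs only about $\bar g/k$ pulls. When cuts become harder to find, the data determine a subspace of half the dimension.

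**Limits** (Section 4). On general arm sets, no algorithm matches the oracle at every parameter. Even over a convex set, the oracle cannot always be matched when the goal is to estimate a single coordinate.

## 2 Warmup and the Oracle Design

Let $\mathcal X$ consist of $K$ arms spanning $\mathbb R^d$. A pull of $x$ returns an independent Bernoulli variable with mean $\mu(x^\top\theta_*)$. We allow any smooth link $\mu:\mathbb R\to(0,1)$ with $\dot\mu>0$. The learner is given a nonempty compact convex set $\Theta$.

**Notations.** Distances are measured in the norm $\|u\|_{\mathcal X}=\max_{x\in\mathcal X}|x^\top u|$, and $S\ge1$ bounds this norm on $\Theta$. We write $\|x\|_A^2=x^\top Ax$ and $|a|=\sum_xa_x$. The set of distributions on $\mathcal X$ is $\triangle_{\mathcal X}$, and $\lesssim$ hides absolute constants.

**Experimental design.** One pull at logit $z$ has Fisher information $w(z)=\dot\mu(z)^2/(\mu(z)(1-\mu(z)))$. For the logistic link, $w=\dot\mu$. For an allocation $a\ge0$, define
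$$H_a(\theta)=\sum_xa_x\,w(x^\top\theta)\,xx^\top,\qquad g^*(\theta)=\min_{\lambda\in\triangle_{\mathcal X}}\max_{x\in\mathcal X}\|x\|^2_{H_\lambda(\theta)^{-1}},\qquad \bar g=\max_{\theta\in\Theta}g^*(\theta).$$
For the logistic link, the Kiefer–Wolfowitz theorem gives $\bar g\le\kappa d$ with $\kappa=1/\dot\mu(S)$. In the other direction,
$$g^*(\theta)\ge\max\{4d,\ 2\|\theta\|_{\mathcal X}^2\}.\tag{1}$$
The first bound follows from $d=\sum_x\lambda_x\dot\mu(x^\top\theta)\|x\|^2_{H_\lambda^{-1}}$ and $\dot\mu\le1/4$. The second follows from $(x^\top\theta)^2\le\|x\|^2_{H_\lambda^{-1}}\|\theta\|^2_{H_\lambda}$ and $z^2\dot\mu(z)\le1/2$.

Following Mason, Jun and Jain (2022), we call a procedure *$\delta$-valid at $\theta$* if, under $\theta$, it returns $\hat\theta$ with $\|\hat\theta-\theta\|_{\mathcal X}\le1$ with probability at least $1-\delta$. Throughout, $\delta\le1/4$.

**Definition 1.** For $r\in(0,1]$, the link is *$r$-regular* if $w\le1$ and the following hold at every $z_0$ with $w(z_0)\ge1/(4\bar g)$.

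- The function $\mu$ is holomorphic near the disc $|z-z_0|\le r$, and $|\dot\mu(z)/\dot\mu(z_0)-1|\le1/2$ on that disc.
- For real $z$ in the disc, $\mu(z)(1-\mu(z))\le2\mu(z_0)(1-\mu(z_0))$.

The logistic link satisfies these conditions at every $z_0$ with $r=0.4$, because $(\log\dot\mu)'(z)=-\tanh(z/2)$ has modulus at most one when $|\operatorname{Im}z|\le\pi/2$.

For the probit link, the logarithmic derivatives of $\dot\mu$ and $\mu(1-\mu)$ are $O(1+|z_0|)$ near $z_0$, and the relevant points have $z_0^2\lesssim\log(2\bar g)$. So we may take $r^{-2}\lesssim\log(2\bar g)$. For the complementary log-log link, these derivatives are $O(1+e^{z_0})$ and $e^{z_0}\lesssim\log(2\bar g)$. So we may take $r^{-1}\lesssim\log(2\bar g)$.

**Theoretical guarantees.** Our algorithm is ILIAD (Iterative Localization In Affine subspaces of Decreasing dimension).

**Theorem 1.** *Suppose the link is $r$-regular. Let $\eta=r/200$ and $\Lambda=\log(4dS/\eta)$.*

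*(i) For every $\theta_*\in\mathbb R^d$, the probability that ILIAD returns an estimate with $\|\hat\theta-\theta_*\|_{\mathcal X}>\eta$ is at most $\delta$.*

*(ii) For every $\theta_*\in\Theta$, ILIAD returns an estimate with $\|\hat\theta-\theta_*\|_{\mathcal X}\le\eta$ with probability at least $1-\delta$. Its expected number of pulls is*
$$\lesssim\ r^{-2}\,\bar g\cdot\log(2d)\cdot\Lambda\cdot\log(K\Lambda/\delta).$$

By (i), a wrong choice of $\Theta$ may make the algorithm give up, but does not invalidate its answers. For the logistic link, the algorithm does not need to know $\bar g$, and (1) turns (ii) into the bound stated in the introduction.

The rest of this section concerns the logistic link. A standard change of measure shows that the oracle's cost is necessary.

**Proposition 2.** *If a procedure is $\delta$-valid at every parameter within distance $3$ of $\theta$, its expected number of pulls under $\theta$ is at least $g^*(\theta)\log(1/(2.4\delta))/91$.*

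Among procedures valid on the $3$-neighborhood of $\Theta$, the minimax cost over $\Theta$ is therefore $\bar g$ up to logarithms. For the upper bound, run ILIAD on that neighborhood. It is convex, and its oracle cost is at most $e^3\bar g$.

The theorem also gives guarantees that adapt to the parameter.

**Corollary 3.** *Let $f\ge g^*$ be a real-valued function on $\mathbb R^d$ with closed convex sublevel sets. There is a procedure that is $\delta$-valid at every $\theta_*$ and uses $\lesssim f(\theta_*)\log^3(Kf(\theta_*)/\delta)$ pulls in expectation.*

*If instead the arm set is a whole polytope $\operatorname{conv}\{\pm x_1,\dots,\pm x_K\}$, then $g^*(\theta)$ is within constant factors of $d+\|\theta\|_{\mathcal X}^2$, and the same conclusion holds with $f=g^*$.*

On these arm sets the warmup costs $\tilde O(d+\|\theta_*\|^2_{\mathcal X})$, compared with the speculated $S^2d^2$.

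After the warmup, $e^{-\eta}H_\lambda(\theta_*)\preceq H_\lambda(\hat\theta)\preceq e^{\eta}H_\lambda(\theta_*)$ for all $\lambda$. So the D-, A-, E- and G-optimal designs computed at $\hat\theta$ are nearly optimal at $\theta_*$. The same holds for the H-optimal criterion of Mason, Jun and Jain,
$$h^*(\theta)=\min_{\lambda\in\triangle_{\mathcal X}}\max_{x\in\mathcal X}\dot\mu(x^\top\theta)^2\|x\|^2_{H_\lambda(\theta)^{-1}}.$$

**Corollary 4.** *Let $\theta_*\in\Theta$, and let $W(\delta)$ be the bound in Theorem 1(ii).*

*(i) All means $\mu(x^\top\theta_*)$ can be estimated within $\varepsilon$, with probability $1-2\delta$, using $\lesssim h^*(\theta_*)\,\varepsilon^{-2}\log(K/\delta)+W(\delta)$ pulls in expectation.*

*(ii) For $T\ge4$, expected regret $\lesssim\sqrt{d\dot\mu_*T\log(KT)}+W(1/T)$ is achievable, where $\dot\mu_*$ is the reward variance of the best arm.*

## 3 Warmup by Halving the Dimension (ILIAD)

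**Intuition.** Guess a parameter $c\in\Theta$ and compute the oracle design at $c$. Ignoring logarithms, it costs at most $\bar g$ pulls, and its leverage scores sum to $d$. Checking the guess on one arm, drawn by leverage, costs about $\bar g/d$ pulls.

Suppose $\theta_*$ is known to lie near an affine subspace of dimension $k$. There are two cases.

- If the mispredicted arms carry leverage at least $k/4$, we find one for about $\bar g/k$ pulls. It gives a cutting plane, and a $k$-dimensional search needs only about $k$ of these.
- Otherwise the correctly predicted arms measure all but $k/2$ directions nearly as well as the whole design. Sampling them gives a new subspace of half the dimension.

Each halving thus costs about $\bar g$. The new subspace is estimated from scratch and need not lie in the old one, so errors do not accumulate.

**Probing and measuring one arm.** Set
$$\ell=\log(4d),\quad n=\lceil24d\Lambda\rceil,\quad R=\lceil\log_2(2d/\delta)\rceil,\quad\delta'=\frac{\delta}{8dR},\quad L=\Big\lceil\log\frac{n+3K^2}{\delta'}\Big\rceil.$$
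Since $d\le K$, we have $L\lesssim\log(K\Lambda/\delta)$.

**Lemma 5.** *Let an arm have logit $z$, and let $z_0$ be a guess at which the conditions of Definition 1 hold. There are two routines with the following properties. Their costs do not depend on $z$.*

*(a) PROBE uses $\lesssim L/(r^2w(z_0))$ pulls and either accepts, or rejects with a sign $s\in\{\pm1\}$. With probability at least $1-e^{-L}$ it is correct: acceptance implies $|z-z_0|\le r/8$, and rejection implies $s(z-z_0)\ge r/48$.*

*(b) MEASURE uses $\lesssim1/(r^2w(z_0))$ pulls in expectation and returns $\hat z$. If $|z-z_0|\le r/8$, then $\mathbb E\hat z=z$ and $\mathbb E(\hat z-z_0)^2\le r^2/2$.*

Unbiasedness matters because small biases on single arms can add up by a factor $\sqrt d$. Mason, Jun and Jain observed this for maximum likelihood.

**Designing and localizing.** For a list $D=(x_1,\dots,x_q)$ of arms, with repetitions allowed, let $V=\sum_ix_ix_i^\top$. The leverage of entry $i$ is $\tau_i=\|x_i\|^2_{V^{-1}}$, and $\sum_i\tau_i=d$.

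**Lemma 6.** *For $c\in\Theta$, a routine DESIGN$(c)$ returns, without pulling any arm, a list such that*
$$\max_{x\in\mathcal X}\|x\|^2_{V^{-1}}\le\frac1\ell,\qquad\sum_i\frac1{w(x_i^\top c)}\le144\,\ell\bar g,\qquad\min_iw(x_i^\top c)\ge\frac1{4\bar g}.$$

**Lemma 7.** *Given such a pair $(c,D)$, a routine LOCALIZE$(c,D)$ probes each distinct arm $x$ of $D$ once, with guess $x^\top c$, and returns an affine subspace $A$ with*
$$\dim A\le2\sum_{i:\ x_i\text{ rejected}}\tau_i.$$
*For every $\theta_*\in\mathbb R^d$, it uses $\lesssim r^{-2}L\ell\bar g$ pulls in expectation, and $\operatorname{dist}(\theta_*,A)\le\eta$ with probability at least $1-3K^2e^{-L}$.*

> **Algorithm 1: ILIAD**
>
> Set $A\leftarrow\mathbb R^d$. Repeat the following round at most $R$ times, then give up.
>
> 1. Set $C\leftarrow\{u\in A:\operatorname{dist}(u,\Theta)\le2\eta\}$. If $C$ has empty interior in $A$, give up.
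> 2. **[Search]** For $t=1,\dots,n$:
>    - Let $u_t$ be the centroid of $C$, and choose $c_t\in\Theta$ within $2\eta$ of $u_t$.
>    - Let $D_t\leftarrow$ DESIGN$(c_t)$. Draw entry $i$ with probability $\tau_i/d$, and call its arm $x$.
>    - PROBE $x$ with guess $x^\top c_t$. If it is rejected with sign $s$, set $C\leftarrow\{u\in C:s\,x^\top(u-u_t)\ge0\}$.
> 3. **[Localize]** Draw $t$ uniformly from $\{1,\dots,n\}$ and set $A\leftarrow$ LOCALIZE$(c_t,D_t)$.
> 4. If $A$ is a single point, return it.

The intuition above takes the following exact form.

**Lemma 8.** *Suppose that $\theta_*\in\Theta$, and that a round starts with $\dim A=k\ge1$ and $\operatorname{dist}(\theta_*,A)\le\eta$. Then the round does not give up, and its new subspace has expected dimension at most $k/2$.*

**Remark 1.** We count pulls rather than arithmetic operations. The centroid is used only to bound the number of cuts by $O(k\Lambda)$, a bound shared by the polynomial-time cutting-plane rule of Vaidya (1996). The other optimization steps are convex programs.

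## 4 On the Limits of Matching the Oracle

Theorem 1 compares worst cases over a convex set, and it estimates all logits. Neither feature can be dropped.

**Theorem 9.** *Consider the logistic link.*

*(i) For all large $d$ and $S$, there are a finite arm set in the Euclidean unit ball and a finite set of parameters of Euclidean norm $S$ with the following properties. Each parameter has $g^*(\theta)\le6dS^2$. Every procedure that is $1/4$-valid at all of them uses $\exp(\Omega(\min\{d,S\}))$ pulls in expectation at one of them.*

*(ii) For all large $N$, there are an arm set, a box $\Theta$ and a coordinate vector $e$, with $d$, $K$ and $S$ polynomial in $N$, such that*
$$\max_{\theta\in\Theta}\ \inf_\lambda\|e\|^2_{H_\lambda(\theta)^{-1}}=O(1).$$
*Yet estimating $e^\top\theta$ within $1$, with probability $3/4$ for all $\theta\in\Theta$, takes $\Omega(N)$ expected pulls in the worst case.*

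Part (i) rules out a general guarantee in terms of $g^*(\theta_*)$, for WAR or any other algorithm. Part (ii) shows that Theorem 1 is not a consequence of convexity alone. Our proof uses the fact that every arm in the design is also a target. This bounds the leverage of each measurement, and so bounds the number of directions lost when arms are rejected.

# Supplementary Material

## A Impacts and Limitations

ILIAD supplies the pilot estimate that a locally optimal design requires, so it applies to binary-response experiments outside bandits. Its constants are large, and we have not tested it numerically. We do not know whether its logarithmic overhead is necessary.

The lower bound is proved for the logistic link and for procedures that remain valid slightly outside $\Theta$. A procedure that fully trusts a very thin $\Theta$ can use fewer pulls. For example, it needs none when $\Theta$ is a single point.

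## B Related Work

The problem, the oracle benchmark and the idea of accepting and rejecting arms come from Mason, Jun and Jain (2022). Their probe asks whether an arm has large variance. Ours asks whether it agrees with a guess, and uses the sign of a disagreement.

Recent regret bounds for general arm sets keep lower-order terms that grow with $\kappa$ (Bae and Lee 2026; Bakhtiari et al. 2026). Liu et al. (2026) study minimax simple regret. To our knowledge, no earlier work bounds the cost of a multidimensional warmup by the oracle value up to logarithms.

Sequential designs with asymptotic efficiency are classical (Wu 1985; Chaudhuri and Mykland 1993). Chaudhuri et al. (2015) analyze a two-stage method under a sample size requirement that depends on regularity constants. Zhou, Price and Nguyen (2025) compete with the best active learner for logistic regression up to a polynomial. Chen et al. (2024) narrow the gap left by the decision-estimation coefficient for convex classes of distributions. Logistic models do not form such a class, even when $\Theta$ is convex.

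Several of our ingredients are known: centroid cuts, leverage sampling (Spielman and Srivastava 2011), unbiased estimation by randomizing a series (McLeish 2011; Rhee and Glynn 2015), and robust importance-weighted regression (Camilleri et al. 2021). Hopkins et al. (2020) use a different form of dimension reduction for noiseless point location. The new step is Lemma 8, which ties the frequency of cuts to the dimension that remains unresolved.

## C Proofs for Section 3

We use the following consequence of Hoeffding's inequality. If $8L+1$ independent variables each lie in a given interval with probability at least $3/4$, their median lies in it with probability at least $1-e^{-L}$.

### Proof of Lemma 5

Put $\varrho=r\dot\mu(z_0)$ and $v=\mu(z)-\mu(z_0)$. A *batch* consists of $\lceil2^{15}/(r^2w(z_0))\rceil$ pulls, which is $\lesssim1/(r^2w(z_0))$ because $w\le1$. Its value $Y$ is the average reward minus $\mu(z_0)$. When $|z-z_0|\le r/8$, Definition 1 gives
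$$\mathbb EY=v,\qquad\operatorname{Var}Y\le2^{-14}\varrho^2,\qquad\tfrac12\dot\mu(z_0)|z-z_0|\le|v|\le\tfrac32\dot\mu(z_0)|z-z_0|.\tag{2}$$

(a) Let $\bar Y$ be the median of $8L+1$ batch values. Reject with sign $s$ if $s\bar Y>3\varrho/64$, and accept if this holds for neither sign.

Suppose $|z-z_0|\le r/8$. By Chebyshev's inequality and the median bound, $|\bar Y-v|<\varrho/64$ with probability at least $1-e^{-L}$. Acceptance is correct in this case. Rejection implies $sv\ge\varrho/32$, so $s(z-z_0)\ge r/48$ by (2).

At $z=z_0+r/8$ we have $v\ge\varrho/16$, so the routine rejects with sign $+1$ with probability at least $1-e^{-L}$. This probability increases with $z$, which covers $z>z_0+r/8$. The case $z<z_0-r/8$ is symmetric.

(b) For complex $y$ with $|y|\le\varrho/2$, the map
$$u\mapsto u-\frac{\mu(z_0+u)-\mu(z_0)-y}{\dot\mu(z_0)}$$
is $\frac12$-Lipschitz on the disc $|u|\le r$ and maps that disc into itself. Its unique fixed point $\psi(y)$ is a local inverse of $u\mapsto\mu(z_0+u)-\mu(z_0)$. So $\psi(y)=\sum_{j\ge1}\psi_jy^j$ is holomorphic for $|y|<\varrho/2$ and has real coefficients. Cauchy's estimate gives $|\psi_j|\le r(2/\varrho)^j$.

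Draw $J\ge1$ with $\mathbb P(J=j)=2^{-j}$, take $J$ independent batches, and return
$$\hat z=z_0+2^J\psi_JY_1\cdots Y_J.$$
This uses two batches in expectation. If $|z-z_0|\le r/8$, then (2) gives $|v|\le3\varrho/16$ and $\mathbb EY^2\le\varrho^2/25$. Hence
$$\mathbb E(\hat z-z_0)^2=\sum_{j\ge1}2^j\psi_j^2(\mathbb EY^2)^j\le r^2\sum_{j\ge1}(8/25)^j\le r^2/2.$$
Finally, $\mathbb E\hat z=z_0+\psi(v)=z$, by uniqueness of the fixed point. ∎

### Proof of Lemma 6

Write $w_x=w(x^\top c)$. Choose an allocation $a$ with $|a|\le2g^*(c)$ and $\max_x\|x\|^2_{H_a(c)^{-1}}\le1$. The latter condition says that $xx^\top\preceq H_a(c)$ for all $x$. So the arms with $w_x<1/(2|a|)$ together contribute at most $H_a(c)/2$.

Set $b_x=0$ on those arms and $b_x=2a_xw_x$ on the others. All arms in the support of $b$ have $w_x\ge1/(4\bar g)$. Moreover $H:=\sum_xb_xxx^\top\succeq H_a(c)$, and therefore $|b|\ge\sum_xb_x\|x\|^2_{H^{-1}}=d$.

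Draw $q=\lceil8\ell|b|\rceil\le9\ell|b|$ arms independently from $b/|b|$. The matrices $H^{-1/2}x_ix_i^\top H^{-1/2}$ are positive semidefinite and have norm at most one. Their sum has mean $mI$ with $m\ge8\ell$.

By the matrix Chernoff bound (Tropp 2012), the smallest eigenvalue of such a sum is below $m/2$ with probability at most $de^{-m/8}\le1/4$. Thus $V\succeq4\ell H$ with probability at least $3/4$.

Also $\mathbb E\sum_i1/w_{x_i}\le2q|a|/|b|\le18\ell|a|$. By Markov's inequality, this sum is at most $72\ell|a|\le144\ell\bar g$ with probability at least $3/4$. Both events can be checked, so we redraw until both hold. ∎

### Proof of Lemma 7

Probe the distinct arms of $D$, and let $\mathcal I$ index the entries whose arm is accepted. Write $\tilde x=V^{-1/2}x$ and $M=\sum_{i\in\mathcal I}\tilde x_i\tilde x_i^\top$. Let $\Pi$ be the orthogonal projection onto the eigenspaces of $M$ with eigenvalue at least $1/2$, and put
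$$U=V^{-1/2}\operatorname{range}(I-\Pi),\qquad\vartheta=V^{-1/2}\Pi V^{1/2}\theta_*.$$
Then $\theta_*\in\vartheta+U$. The matrix $I-M$ is positive semidefinite with trace $\sum_{i\notin\mathcal I}\tau_i$, and $\dim U$ counts its eigenvalues above $1/2$. Hence $\dim U\le2\sum_{i\notin\mathcal I}\tau_i$.

To estimate $\vartheta$, call MEASURE independently on each entry $i\in\mathcal I$ with guess $x_i^\top c$. With $M^+$ the pseudoinverse, form
$$\hat\vartheta=V^{-1/2}M^+\Pi\sum_{i\in\mathcal I}\tilde x_i\hat z_i.$$
Condition on the probes and suppose they are correct. Lemma 5(b) gives $\mathbb E\hat\vartheta=\vartheta$ and, for every $x\in\mathcal X$,
$$\operatorname{Var}(x^\top\hat\vartheta)\le\tfrac{r^2}2\,\tilde x^\top M^+\Pi\tilde x\le r^2\|x\|^2_{V^{-1}}\le r^2.$$

Form $8L+1$ groups, each averaging $16r^2/\eta^2$ independent copies of $\hat\vartheta$. This group size is an absolute constant. For each arm $x$, let $\zeta_x$ be the median of the group estimates of $x^\top\vartheta$. Then $|\zeta_x-x^\top\vartheta|\le\eta/2$ with probability at least $1-e^{-L}$.

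Let $\vartheta'$ minimize $\max_x|x^\top\vartheta'-\zeta_x|$, and return $A=\vartheta'+U$. If all probes and medians are accurate, then $\|\vartheta'-\vartheta\|_{\mathcal X}\le\eta$, and so $\operatorname{dist}(\theta_*,A)\le\eta$. There are $K$ medians and at most $K$ probes. The stated failure probability allows up to $2K^2$ probes, which Corollary 3 will use.

By Lemmas 5 and 6, the expected cost is $\lesssim r^{-2}L\sum_i1/w(x_i^\top c)\lesssim r^{-2}L\ell\bar g$. ∎

### Proof of Lemma 8

**The search has few rejections.** Choose $u_*\in A$ within $\eta$ of $\theta_*$, and let $B=\{u\in A:\|u-u_*\|_{\mathcal X}\le\eta\}$. The initial set $C$ contains $B$, so the round does not give up. Also $C$ lies within distance $2S+3\eta$ of $u_*$. In $k$-dimensional volume, therefore, $\operatorname{vol}C\le e^{k\Lambda}\operatorname{vol}B$.

Suppose all $n$ search probes are correct. If $x$ is rejected with sign $s$ at step $t$, then every $u\in B$ satisfies
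$$s\,x^\top(u-u_t)\ge s\,x^\top(\theta_*-c_t)-\|u-\theta_*\|_{\mathcal X}-\|c_t-u_t\|_{\mathcal X}\ge\frac r{48}-4\eta>0.$$
So the cut is a proper halfspace of $A$, its boundary passes through the centroid, and it retains $B$.

By Grünbaum's theorem, such a cut retains at most a fraction $1-1/e$ of the volume. There are therefore at most $3k\Lambda$ rejections. Some search probe is incorrect with probability at most $ne^{-L}\le\delta'$, so
$$\mathbb E[\text{number of rejections}]\le3k\Lambda+n\delta'.\tag{3}$$

**Few rejections give a small subspace.** Let $p_t$ be the probability of rejection at step $t$, given the past and $(c_t,D_t)$. Explicitly,
$$p_t=\frac1d\sum_i\tau_i\,\mathbb P\big(\text{PROBE rejects }x_i\text{ with guess }x_i^\top c_t\big),$$
where the sum is over the entries of $D_t$. The left side of (3) equals $\mathbb E\sum_tp_t$.

LOCALIZE runs fresh copies of the same probes. By Lemma 7, its output on $(c_t,D_t)$ has expected dimension at most $2dp_t$. Since $t$ is uniform and independent of the search, the new dimension has expectation at most
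$$\frac{2d}n\,\mathbb E\sum_{t=1}^np_t\le\frac{6dk\Lambda}n+2d\delta'\le\frac k4+\frac14\le\frac k2.\qquad∎$$

## D Proofs for Section 2

### Proof of Theorem 1

Let $\mathcal E_j$ be the event that every subspace produced in the first $j$ rounds is within $\eta$ of $\theta_*$. By Lemma 7, $\mathbb P(\mathcal E_R^c)\le R\delta'\le\delta/8$ for every $\theta_*\in\mathbb R^d$. The algorithm returns only when its subspace is a point. This proves (i).

Now let $\theta_*\in\Theta$. Let $k_j$ be the dimension after round $j$, with $k_j=0$ once the algorithm has returned. On $\mathcal E_{j-1}$, round $j$ does not give up, and Lemma 8 yields
$$\mathbb E[k_j\mathbf 1_{\mathcal E_j}]\le\tfrac12\,\mathbb E[k_{j-1}\mathbf 1_{\mathcal E_{j-1}}]\le d2^{-j}.$$
The probability of not returning an accurate estimate is thus at most $d2^{-R}+R\delta'\le\delta$. The expected number of rounds is at most
$$\sum_{j=0}^{R-1}\big(\min\{1,d2^{-j}\}+R\delta'\big)\lesssim\log(2d).$$

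It remains to bound the cost of a round. By Lemmas 5 and 6, and because $\tau_i\le1/\ell$, one search probe has expected cost
$$\lesssim\frac L{r^2}\sum_i\frac{\tau_i}{d\,w(x_i^\top c_t)}\lesssim\frac{L\bar g}{r^2d}.$$
The $n$ probes cost $\lesssim r^{-2}\bar g\Lambda L$ in total. So does LOCALIZE, since $\ell\le\Lambda$. These bounds hold conditionally on any past and for any $\theta_*\in\mathbb R^d$, because every guess $c_t$ lies in $\Theta$. Multiplying by the expected number of rounds proves (ii). ∎

### Proof of Proposition 2

Let $a_x$ be the expected number of pulls of $x$ under $\theta$. We may assume $|a|<\infty$. Put $H=H_a(\theta)$. We first find $u$ with $\|u\|_{\mathcal X}=3$ and $\|u\|_H^2\le9|a|/g^*(\theta)$.

If $H$ is singular, take $u$ in its kernel. Otherwise let $x$ maximize $\|x\|^2_{H^{-1}}$. The maximum $\sigma^2$ is at least $g^*(\theta)/|a|$, and by Cauchy–Schwarz $u=3H^{-1}x/\sigma^2$ has the required properties.

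Since $\dot\mu$ changes by a factor at most $e^3$ over distance $3$, the Kullback–Leibler divergence between the observations under $\theta$ and under $\theta+u$ is at most $e^3\|u\|_H^2/2$. No estimate is within $1$ of both parameters. By Kaufmann, Cappé and Garivier (2016, Lemma 1), that divergence is then at least $\operatorname{kl}(1-\delta,\delta)\ge\log(1/(2.4\delta))$. The claim follows from $9e^3/2<91$. ∎

### Proof of Corollary 3

For $j=1,2,\dots$, run ILIAD on $\Theta_j=\{f\le2^j\}$ with confidence parameter $2^{-j}\delta$, skipping empty sets. Stop at the first answer. By (1), $\Theta_j$ is compact and we may take $S=2^{j/2}$. By Theorem 1(i), the probability of a wrong answer is at most $\delta$.

Run $j$ has at most $R$ rounds. Whatever $\theta_*$ is, its expected cost is
$$\lesssim2^jR\Lambda L\lesssim2^j(j+\log(K/\delta))^3.$$
Once $2^j\ge f(\theta_*)$, each run answers with probability at least $7/8$. Summing over $j$ proves the first claim.

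For a polytope, the norm $\|\cdot\|_{\mathcal X}$ is determined by $x_1,\dots,x_K$, so LOCALIZE needs medians only for these. By Carathéodory's theorem, the allocation in Lemma 6 can be supported on at most $d(d+1)/2+1\le2K^2$ arms. All the proofs above then apply unchanged.

It remains to bound $g^*(\theta)$ from above, since (1) gives the lower bound. Let $s=\|\theta\|_{\mathcal X}$. If $s\le1$, then $g^*(\theta)\le d/\dot\mu(1)$.

Otherwise choose $x_0\in\mathcal X$ with $x_0^\top\theta=s$. Every arm can be written as $x=tx_0+2x'$, where $t=x^\top\theta/s\in[-1,1]$ and $x'\in\mathcal X\cap\theta^\perp$. Put half the mass on $x_0/s$ and half on a Kiefer–Wolfowitz design for $\mathcal X\cap\theta^\perp$. Then
$$\|x\|_{H_\lambda(\theta)^{-1}}\le s\sqrt{2/\dot\mu(1)}+2\sqrt{8d}.$$
Now apply the first claim to a constant multiple of the convex function $d+\|\theta\|^2_{\mathcal X}$. ∎

### Proof of Corollary 4

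Run ILIAD and suppose it succeeds. Since $\eta\le r/8$, Lemma 5(b) applies to every arm with guess $x^\top\hat\theta$.

Fix a design $\lambda$ and a finite set $\mathcal Z$ in the range of $H=H_\lambda(\hat\theta)$. Let $\phi=\max_{v\in\mathcal Z}\|v\|^2_{H^+}$. We claim that all $v^\top\theta_*$, $v\in\mathcal Z$, can be estimated within $\varepsilon$, with probability $1-\delta$, at expected cost
$$\lesssim\phi\,\varepsilon^{-2}\log(|\mathcal Z|/\delta).\tag{4}$$

Let $b_x=\lambda_x\dot\mu(x^\top\hat\theta)$. Draw $x$ from $b/|b|$, call MEASURE, and set $\xi=|b|H^+x(\hat z-x^\top\hat\theta)$. This costs $\lesssim1/|b|$ pulls in expectation, and
$$\mathbb E\,v^\top\xi=v^\top(\theta_*-\hat\theta),\qquad\mathbb E(v^\top\xi)^2\le|b|\phi.$$
If $|b|\phi\le\varepsilon^2$, then $v^\top\hat\theta$ is already accurate by Jensen's inequality. Otherwise take medians of averages of $\lceil4|b|\phi/\varepsilon^2\rceil$ copies. This proves (4).

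(i) Use $\mathcal Z=\{\dot\mu(x^\top\hat\theta)x:x\in\mathcal X\}$, accuracy $\varepsilon/2$, and the H-optimal design at $\hat\theta$. Then $\phi\le e^{3\eta}h^*(\theta_*)$. Clip each resulting logit estimate to $[x^\top\hat\theta-\eta,x^\top\hat\theta+\eta]$ and apply $\mu$. The error in the mean is at most $e^\eta\varepsilon/2\le\varepsilon$.

(ii) Run the warmup with $\delta=1/T$, and keep the arms whose estimated logit is within $2\eta$ of the largest. They include the best arm, and their variances are within constant factors of $\dot\mu_*$.

In phase $j\ge1$, apply (4) to the active arms with a Kiefer–Wolfowitz design on them, accuracy $2^{-j}$, and failure probability $1/(Tj^2)$. Here $\phi\lesssim d/\dot\mu_*$. Discard arms whose estimate is more than $2^{1-j}$ below the largest. If one arm remains, play it.

While all estimates are accurate, the best arm survives and each pull in phase $j$ has regret $\lesssim\dot\mu_*2^{-j}$. Failures contribute $O(1)$ to the expected regret. For any integer $0\le J\le\log_2T$, the expected regret after the warmup is therefore
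$$\lesssim\sum_{j=1}^J2^jd\log(KT)+\dot\mu_*2^{-J}T+1.$$
Take the largest $J$ with $4^J\le\max\{1,\dot\mu_*T/(d\log(KT))\}$. ∎

## E Proofs for Section 4

### Proof of Theorem 9(i)

Let $S\ge12$. Choose $m=e^{\Omega(d)}$ unit vectors $v_j\in\mathbb R^{d-1}$ with pairwise inner products at most $1/2$. Put $\theta_j=S(v_j,-1)/\sqrt2$. Cluster $j$ consists of the $2d$ arms $(v_j,1)/2\pm e_i/S$ for $i=1,\dots,d$. All of them lie in the unit ball.

Under $\theta_j$, the logits of cluster $j$ lie in $[-1,1]$. The uniform design on that cluster has $H_\lambda(\theta_j)\succeq I/(6dS^2)$, so $g^*(\theta_j)\le6dS^2$. All other logits are at most $1-S/6$. Distinct parameters are at distance at least $S/(4\sqrt2)>2$, so a valid procedure must identify $j$.

Fix the procedure's internal randomness and feed it zeros for up to $t$ pulls. It visits at most $t$ clusters, and its output is correct for at most one $j$. Under any $\theta_j$ whose cluster was not visited, the real rewards are all zero with probability at least $1-te^{1-S/6}$.

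Averaged over $j$, the probability of success within $t$ pulls is therefore at most $(t+1)/m+te^{1-S/6}$. By Markov's inequality, this probability is at least $1/2$ when $t$ is four times the worst-case expected cost. The claim follows. ∎

### Proof of Theorem 9(ii)

**Construction.** Let $h=4\lceil\log N\rceil+4$, and define cells $I_j=[(j-1)h,jh]$ for $j=1,\dots,N$. A *tuple* is $\gamma=(i,i',j,t,t')$ with $1\le i<i'\le N+1$ and integers $t,t'\in I_j$. The box $\Theta$ has the following coordinates:

- an intercept fixed at $1$;
- the target $\beta\in[-2,2]$;
- positions $u_1,\dots,u_{N+1}\in[0,Nh]$;
- one coordinate $v_\gamma\in[-2,2]$ for each tuple.

Each tuple contributes four arms, with logits
$$u_i-t,\qquad u_{i'}-t',\qquad u_i-t+v_\gamma,\qquad u_{i'}-t'+\beta-v_\gamma.$$
The last two logits minus the first two equal $\beta$.

**The oracle.** For every $\theta\in\Theta$, two positions share a cell. So some tuple has all four logits in $[-5,5]$. The uniform design on its four arms shows that $\inf_\lambda\|e\|^2_{H_\lambda(\theta)^{-1}}\le16/\dot\mu(5)$.

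**The learner.** Draw a uniform surjection $\sigma:\{1,\dots,N+1\}\to\{1,\dots,N\}$ and an independent uniform $\beta\in\{\pm2\}$. Let $u_i$ be the midpoint of $I_{\sigma(i)}$. Set $v_\gamma=\beta$ if $\sigma(i)\ne j$, and $v_\gamma=0$ otherwise.

Consider a tuple with $\sigma(i)\ne\sigma(i')$. Any of its logits that depends on $\beta$ has magnitude at least $h/2-2\ge2\log N$, and its sign does not depend on $\beta$. Replace the rewards of these arms by their more likely value. Over $N/8$ pulls, this changes probabilities by at most $1/(8N)$.

Also reveal $\sigma(i)$ and $\sigma(i')$ whenever an arm of a tuple $(i,i',j,t,t')$ is pulled. Until the unique colliding pair of $\sigma$ is revealed, the modified rewards depend only on the revealed values of $\sigma$, and not on $\beta$. By exchangeability, $N/4$ adaptively chosen indices contain that pair with probability at most $1/16$.

The probability of estimating $\beta$ within $1$ in $N/8$ pulls is thus at most $1/2+1/16+1/(8N)<0.6$. A procedure that succeeds with probability $3/4$ must exceed $N/8$ pulls with probability at least $0.15$ under this prior. Its worst-case expected cost is therefore $\Omega(N)$. ∎
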